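# THE NUMBER OF INTERIOR ELLIPSOIDS NEEDED FOR HIGH-ACCURACY CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The projective algorithm of Ye and Tse reaches accuracy $2^{-L}$ in $n$ variables by minimizing the objective over $O(nL)$ ellipsoids inscribed in the feasible region, and its analysis uses only convexity. We determine how far this count can be reduced at high accuracy for general convex objectives on the simplex, when all other computation is free. For large $n$ and $L\ge n^8$, a deterministic method needs $\Theta(n^2\log L)$ inscribed ellipsoids. For large $n$ and $L\ge n^2$, a randomized method needs $\Omega(n^2\log L/\log n)$. The lower bounds allow any centers and shapes, and hold even if the whole objective is revealed on each ellipsoid. The hard objectives are piecewise linear, not quadratic. If the objective is defined outside the simplex and the ellipsoids may leave it, then $O(n\log L)$ minimizations suffice for $L\ge n^2$. Thus, at high accuracy, staying inside costs a factor of order at least $n$ for deterministic methods.

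*Key words:* Convex programming, interior ellipsoid method, projective transformation, oracle complexity, lower bounds.

## Introduction

The cost of an interior method has two parts: the work spent on one subproblem, and the number of subproblems. The first depends on the algebraic form of the objective. The second can often be bounded from convexity and the shape of the feasible region alone.

The algorithm of Ye and Tse [18] separates the two cleanly. It combines the inscribed ellipsoid of Dikin [6] with the projective transformation of Karmarkar [8], and it augments the objective so that convexity survives the transformation. Each iteration minimizes the augmented objective exactly over an inscribed ellipsoid. The quadratic form of the objective is needed only to solve this subproblem: the bound of $O(nL)$ iterations holds for every convex objective. How many iterations would be needed if the ellipsoids were placed in the best possible way?

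Path following reduces the count to $O(\sqrt nL)$, both for quadratic objectives (Monteiro and Adler [9]) and, with proximal subproblems, for general convex ones (Tran-Dinh, Kyrillidis and Cevher [15]). Vladu [17] replaces $\sqrt n$ by $n^{1/3}$ for quadratics given by M-matrices.

Lower bounds for interior methods have mostly concerned a specified rule of motion. Powell [12] treats Karmarkar's algorithm, Todd and Ye [14] treat long-step primal-dual algorithms, and Allamigeon et al. [1] treat methods that stay near the central path. The Riemannian bounds of Nesterov and Todd [11] apply when every step is short. None of these restricts a method that may jump to an arbitrary new center.

In this paper, we allow such jumps. Section 1 defines the model, and Section 2 gives two properties of ellipsoids inscribed in the orthant. In Section 3, we prove that deterministic methods need $\Omega(n^2\log L)$ iterations when $n$ is large and $L\ge n^8$. In Section 4, we prove $\Omega(n^2\log L/\log n)$ for randomized methods when $n$ is large and $L\ge n^2$; the number $L$ of [18] always lies in this range. Section 5 gives a matching upper bound of $O(n^2\log(nL))$. In Section 6, we keep the augmented objective but let the ellipsoids cross the boundary, and the count falls to $O(n\log(L+\log n))$. Both upper bounds count subproblems only; the algorithms do exponential work between them.

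The closest earlier model is the Euclidean ball oracle of Carmon et al. [3], whose lower bound also permits the whole function to be revealed on each ball. It concerns balls of fixed radius in high dimension. Vempala [16] proves a nearly quadratic lower bound for linear optimization with a membership oracle, where an answer is a single bit. We know of no earlier lower bound superlinear in $n$ for freely placed inscribed ellipsoids.

Several of our tools are borrowed. Hiding later linear pieces under earlier ones goes back to Nemirovsky and Yudin [10]. Counting candidates against centerpoints is developed by Basu and Oertel [2], and Rusciano [13] uses centerpoints to obtain an upper bound quadratic in the dimension on Hadamard manifolds. The regions in which one scaled coordinate dominates are the sectors of tropical convexity [5]. Choosing a balanced query by a fixed point argument follows Chen, Li and Yannakakis [4].

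## 1. Convex programming with ellipsoid subproblems

Let $n\ge2$, let $L\ge2$ be an integer, and let $e$ be the vector of ones. Quotients and powers of vectors are taken componentwise. We consider

$$\text{CP}\qquad \text{minimize } f(x)\quad\text{subject to } x\in X=\{x\in R^n: e^{\mathrm T}x=1,\ x\ge0\}$$

under two assumptions:

A1 $\quad f:R^n\to R$ is convex and positively homogeneous of degree one.

A2 $\quad \min_X f=0$ and $\max_X f\le1$.

Homogeneity is the result of the objective augmentation in [18, Lemma 3.1], which extends a convex function on $X$ to the orthant as $(e^{\mathrm T}x)f(x/e^{\mathrm T}x)$. Values outside the orthant matter only in Section 6. A method *solves* CP if it outputs $x\in X$ with $f(x)\le2^{-L}$.

An *ellipsoid* is a set

$$E=\{x(w)=c+Bw:\ \|w\|\le1\}, \tag{1.1}$$

where $B$ is any matrix, so points and segments are included. If $B_i$ denotes the $i$th row of $B$, then $E\subset R^n_+$ exactly when $\|B_i\|\le c_i$ for all $i$.

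In one iteration, an *interior method* names an ellipsoid $E\subset R^n_+$, called a query, and receives the restriction of $f$ to $E$. It has no other access to $f$. Its computation and memory are unlimited.

From the answer, the method can minimize $f$ over $E$, with or without an added barrier or proximal term. The model therefore contains Algorithms 2.1 and 3.1 of [18]. It also contains subproblems on the Dikin ellipsoids, of radius at most one, of any self-concordant barrier for $X$. It does not contain subproblems on ellipsoids that cross the boundary, even when their solutions happen to be feasible.

If $0\in E\subset R^n_+$, then $c_i+B_iw_0=0$ for some $w_0$ in the unit ball. This forces $B_i=-c_iw_0^{\mathrm T}$ for all $i$, so $E$ lies on the ray through $c$. By homogeneity we may replace such a query by a nonzero point. Hence we assume $0\notin E$.

## 2. Ellipsoids inscribed in the orthant

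An inscribed ellipsoid may touch every facet, so no single coordinate need stay away from zero on it. The first lemma shows that many pairs of coordinates do, after a suitable projective transformation. The centering is a form of the conformal barycenter [7].

**Lemma 2.1.** *Let $E$ be an ellipsoid in the interior of $R^d_+$. There is $\theta\in E$ with the following property. For every index $i$, at least $d/3$ indices $j$ satisfy*

$$y_i+y_j\ge\frac{e^{\mathrm T}y}{4d}\quad\text{for all } y=x/\theta,\ x\in E. \tag{2.1}$$

**Proof.** For $v$ in the unit ball, put $\theta=x(v)$ and write

$$e^{\mathrm T}(x(w)/\theta)=\alpha(1+h^{\mathrm T}w),\qquad \alpha=\sum_l\frac{c_l}{\theta_l},\qquad h=\frac1\alpha\sum_l\frac{B_l^{\mathrm T}}{\theta_l}.$$

The vector $h$ depends continuously on $v$, and $\|h\|<1$ because $\|B_l\|<c_l$. By Brouwer's theorem, we can choose $v$ so that $v=-h$.

The substitution $u=w/(1+h^{\mathrm T}w)$ maps the unit ball onto

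$$\{u:\|u\|\le1-h^{\mathrm T}u\}=\{u:\ u^{\mathrm T}(I-hh^{\mathrm T})u+2h^{\mathrm T}u\le1\}.$$

This is an ellipsoid. Its center, $-h/(1-\|h\|^2)$, is the image of $w=v$. The normalized vector

$$\hat y=\frac{d\,y}{e^{\mathrm T}y}=\frac d\alpha\,\frac{(1-h^{\mathrm T}u)c+Bu}{\theta}$$

is affine in $u$ and equals $e$ when $w=v$. Hence $\hat y$ ranges over an ellipsoid $\{e+\hat Bw:\|w\|\le1\}$.

Since $\hat y\ge0$ and $e^{\mathrm T}\hat y=d$, we have $\|\hat B_l\|\le1$ and $\sum_l\hat B_l=0$. The average of $\|\hat B_i+\hat B_j\|^2$ over $j$ is therefore at most $2$. For at least $d/3$ indices $j$ this quantity is at most $3$, and then $\hat y_i+\hat y_j\ge2-\sqrt3>1/4$. □

The second lemma shows that two points of an inscribed ellipsoid control which coordinates can be largest on it. For an index $a$, choose a unit vector $w^a$ with $B_a^{\mathrm T}=-\|B_a\|w^a$, taking the first coordinate vector if $B_a=0$. Multiplying the coordinates of $x$ by positive numbers does not change $w^a$.

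**Lemma 2.2.** *Let $E\subset R^n_+$, let $c_a=\max_lc_l>0$, and let $p=x(w^a)$. If*

$$c_i\le c_a/32\quad\text{and}\quad p_i\le(\max_lp_l)/32,$$

*then $x_i\le(\max_lx_l)/2$ for all $x\in E$.*

**Proof.** Let $x=x(w)$ and $s=w^{\mathrm T}w^a$. We have $x_a/c_a=1-\rho s$ for some $\rho\in[0,1]$, so

$$1-s\le2x_a/c_a .$$

Both $\|w-2w^a\|$ and $\|w^a-2w\|$ are at most $\sqrt{5-4s}\le3-2s$. Since $\|B_l\|\le c_l$, it follows that

$$\max\{x_l-2p_l,\ p_l-2x_l\}\le2c_l(1-s)\le4\frac{c_l}{c_a}x_a\quad\text{for all } l.$$

Put $\mu=\max_lx_l$. The second term gives $\max_lp_l\le6\mu$. The first then gives $x_i\le12\mu/32+4\mu/32=\mu/2$. □

## 3. Lower bound for deterministic methods

The adversary keeps a list of possible minimizers. It answers each query with a linear function that is positive on the ellipsoid, but excludes only a fraction $O(1/n)$ of the list. This can fail when many candidates have two nearly equal largest scaled coordinates. In that case the adversary fixes the ratio of two coordinates, which can happen at most $n$ times.

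Throughout this section, $n\ge250$, $L\ge n^8$, and

$$W=\lfloor L^{5/8}\rfloor,\qquad \eta=2^{-W}/n,\qquad \sigma=\eta^2/128 .$$

Then $W\ge n^5$, $W\ge\sqrt L$ and $\sigma\ge2^{-3W}$.

A *position* is a pair $(S,I)$, where $S\subset\{0,\dots,W-1\}^n$ is nonempty, $I\subset\{1,\dots,n\}$, and distinct members of $S$ differ in some coordinate of $I$. In particular,

$$|S|\le W^{|I|}. \tag{3.1}$$

A member $t$ of $S$ represents the candidate $2^t$.

**Lemma 3.1.** *Let $(S,I)$ be a position with $d=|I|\ge1$, and let $E$ be a query. At least one of the following holds.*

(a) *There is a position $(S',I')$ with $S'\subset S$, $|I'|=d-1$ and $|S'|\ge n^{-4}|S|$.*

(b) *There are a linear function $g$ and a set $S'\subset S$ with $|S'|\ge(1-1/n-4/d)|S|$ such that*

$$g(2^t)\le0\ \ (t\in S'),\qquad g(x)\le e^{\mathrm T}x\ \ (x\ge0),\qquad g(x)\ge2\sigma e^{\mathrm T}x\ \ (x\in E). \tag{3.2}$$

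**Proof.** Define $M:R^n\to R^I$ by $(Mx)_l=x_l+\eta e^{\mathrm T}x$. The ellipsoid $ME$ lies in the interior of $R^I_+$. Let $\theta$ be given for it by Lemma 2.1. Inequality (2.1) is unchanged if $\theta$ is multiplied by a positive number, so we may assume $\theta\in MX$. Then $\eta\le\theta_l\le2$.

Say that $l\in I$ *leads* $t\in S$ if

$$2^{t_l}/\theta_l\ge32n\cdot2^{t_m}/\theta_m\quad\text{for all } m\in I\setminus\{l\}.$$

Each $t$ has at most one leader.

Suppose first that at least $|S|/n$ members have no leader. For each of them there are distinct $l,m\in I$ with

$$0\le t_l-t_m-\log_2(\theta_l/\theta_m)<\log_2(32n).$$

There are at most $n^3$ possibilities for the triple $(l,m,t_l-t_m)$. One triple is therefore shared by a set $S'$ of at least $n^{-4}|S|$ members. On $S'$, the coordinate $t_m$ determines $t_l$. Thus (a) holds with $I'=I\setminus\{l\}$.

Otherwise, choose $i\in I$ that leads at most $|S|/d$ members. Among the indices satisfying (2.1) with this $i$, choose $j$ that leads at most $3|S|/d$ members. Let $S'$ consist of the members that have a leader other than $i$ and $j$. It has the required size. Put

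$$g(x)=\frac\eta4\Big(y_i+y_j-\frac{e^{\mathrm T}y}{8d}\Big),\qquad y=(Mx)/\theta .$$

For $x\ge0$, we have

$$\frac\eta2\,e^{\mathrm T}x\le y_l\le\frac2\eta\,e^{\mathrm T}x .$$

The upper estimate gives $g(x)\le e^{\mathrm T}x$. On $E$, (2.1) and the lower estimate give

$$g(x)\ge\frac{\eta\,e^{\mathrm T}y}{32d}\ge\frac{\eta^2}{64}\,e^{\mathrm T}x=2\sigma e^{\mathrm T}x .$$

Finally, let $x=2^t$ with $t\in S'$, and let $l$ be the leader of $t$. Since $\eta e^{\mathrm T}x\le1\le x_m$, we have $x_m\le(Mx)_m\le2x_m$ for all $m\in I$. Hence $y_i+y_j\le4y_l/(32n)\le e^{\mathrm T}y/(8d)$, and $g(x)\le0$. □

**Theorem 3.1.** *Let $n\ge250$ and $L\ge n^8$. A deterministic interior method that solves every problem satisfying* A1 *and* A2 *makes at least*

$$T=\left\lfloor\frac{n^2\ln L}{1000}\right\rfloor$$

*iterations on some objective that is a maximum of at most $T+1$ linear functions.*

**Proof.** We regard the output point as one more query, and answer the first $T$ queries as follows. Start with $S=\{0,\dots,W-1\}^n$ and $I=\{1,\dots,n\}$. Given the $k$th query $E_k$, apply Lemma 3.1 and update the position, repeating until case (b) occurs. Call the resulting function $g_k$, and answer with the restriction to $E_k$ of

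$$f_k=\max\{0,\ g_1,\ \sigma g_2,\ \dots,\ \sigma^{k-1}g_k\}.$$

We show by induction that $|I|\ge n/10$ throughout. Case (a) occurs at most $n$ times in all. While $|I|\ge n/10$, case (b) retains a fraction at least $1-41/n\ge\exp(-50/n)$ of $S$. After any update, therefore,

$$|S|\ge W^n\,n^{-4n}\exp(-50T/n)\ge W^{n/5}\,W^{-n/10}=W^{n/10}.$$

By (3.1), $|I|\ge n/10$ still holds. In particular, $S$ never becomes empty.

Let $f$ be the last function $f_k$ constructed. It satisfies A1. By (3.2), it lies between $0$ and $1$ on $X$ and vanishes on the ray through any remaining candidate, so it satisfies A2. For $x\in E_k$ and $l>k$,

$$\sigma^{l-1}g_l(x)\le\sigma^ke^{\mathrm T}x<\sigma^{k-1}g_k(x).$$

Thus $f=f_k$ on $E_k$, and all the answers are correct for $f$.

If the method makes fewer than $T$ iterations, its output $x$ is one of these queries. Then

$$f(x)\ge2\sigma^T>2^{-3WT}\ge2^{-L},$$

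because $3WT\le3L^{7/8}(\ln L)/1000\le L$. The method has not solved CP. □

## 4. Lower bound for randomized methods

The preceding adversary chooses $f$ after seeing the queries. Against a randomized method, $f$ must be drawn in advance. We build it from a sequence of stages. Each stage is a maximum of randomly weighted coordinates from which one coordinate has been left out, and it hides all later stages until a query reaches the missing coordinate.

The first lemma arranges that about $n\log L/\log n$ stages have a common solution.

**Lemma 4.1.** *Let $n\ge4$, $r\ge1$, $m=\lfloor n/2\rfloor$, $\Lambda=2n^r$ and $\theta^0=e$. There are random indices $j_k$ and positive vectors $\theta^k$, $1\le k\le rm$, and a random vector $x^*>0$, such that:*

(i) *$\theta^k$ is determined by $j_1,\dots,j_{k-1}$, and given these, $j_k$ is uniform on a set of at least $n/2$ indices;*

(ii) $2^{-2\Lambda}\theta^{k-1}\le\theta^k\le e$;

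(iii) *$x_i^*/\theta_i^k\le4^{-n}\,x^*_{j_k}/\theta^k_{j_k}$ for all $i\ne j_k$.*

**Proof.** In each of $r$ independent rounds, draw $m$ indices uniformly without replacement. For $k=(q-1)m+s$ with $1\le s\le m$, let $j_k$ be the $s$th index of round $q$.

Let $\rho_i^q$ be the place at which $i$ is drawn in round $q$, or $m+1$ if it is not drawn. Let $\rho_i^{q,s}=\rho_i^q-1$ if $\rho_i^q<s$, and $\rho_i^{q,s}=s$ otherwise. With $h_q=2n^{r-q+1}$, define

$$-\log_2\theta^k=\sum_{p<q}h_p\rho^p+h_q\rho^{q,s},\qquad -\log_2x^*=\sum_{p\le r}h_p\rho^p .$$

Property (i) is immediate. The components of $-\log_2\theta^k$ are nonnegative. They increase by at most $h_q$ at a step within round $q$, by at most $h_q+h_{q+1}$ between rounds, and by $h_1$ at the first step. Since $h_1=\Lambda$, this gives (ii).

For (iii), write

$$-\log_2(x^*/\theta^k)=h_q(\rho^q-\rho^{q,s})+\sum_{p>q}h_p\rho^p .$$

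The first term is zero in component $j_k$ and at least $h_q$ in every other component. Each component of the second lies between $0$ and $(n-1)\sum_{p>q}h_p=h_q-2n$. □

The next lemma bounds the number of pieces of one stage that a short sequence of ellipsoids can meet.

**Lemma 4.2.** *Fix $\theta>0$. Let $G_1,\dots,G_n$ be independent and uniform on $\{1,\dots,n\}$, and let*

$$\psi(x)=\max_i2^{-G_i}x_i/\theta_i .$$

*Suppose a deterministic procedure makes at most $Q$ successive queries and receives the restriction of $\psi$ to each. Let $V$ be the set of indices that attain the maximum at some point of some query. Then*

$$\mathrm E|V|\le n/40+480Q .$$

**Proof.** We uncover the $G_i$ gradually. The $\ell$th *probe* of index $i$ asks whether $G_i=\ell$. If so, $i$ is *found* and is not probed again. Given all earlier outcomes, a probe succeeds with probability at least $1/n$.

A *scan* of a point $v\ge0$ proceeds as follows. An unfound index $i$ that has had $\ell_i$ probes contributes at most $2^{-\ell_i-1}v_i/\theta_i$ to $\psi(v)$. Repeatedly probe an unfound index for which this bound is largest, until one probe succeeds. Then probe each remaining unfound index five more times, or until it is found. If all indices have already been found, the scan does nothing.

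At the first success, all the bounds are at most $\psi(v)$. After the scan, therefore,

$$2^{-G_i}v_i/\theta_i\le\psi(v)/32\quad\text{for every unfound } i. \tag{4.1}$$

The expected number of probes in a scan is at most $6n$.

Given a query $E$, scan its center $c$. By (4.1), this identifies an index $a$ attaining $\psi(c)$. Next scan $x(w^a)$. Lemma 2.2, applied in the coordinates $2^{-G_i}x_i/\theta_i$, shows that no unfound index attains the maximum anywhere on $E$. Hence the outcomes of the probes determine the answer, and with it the next query. Moreover, every member of $V$ is found.

The expected total number of probes is at most $12nQ$. Finding $i$ takes exactly $G_i$ probes, so the expected number of found indices with $G_i>n/40$ is at most $480Q$. The expected number of indices with $G_i\le n/40$ is at most $n/40$. □

**Theorem 4.1.** *There are absolute constants $\kappa>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $L\ge16n$. Suppose a randomized interior method makes at most $T$ iterations, and solves each problem satisfying* A1 *and* A2 *with probability at least $1/2$. Then*

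$$T\ge\kappa\min\left\{L,\ \frac{n^2\log L}{\log n}\right\}.$$

*In particular, $T=\Omega(n^2\log L/\log n)$ for $L\ge n^2$.*

**Proof.** If $L\ge n^2$, take $r=\lfloor\log L/(2\log n)\rfloor$ and $K=\lfloor rn/8\rfloor-1$. Otherwise take $r=1$ and $K=\lfloor L/(8n)\rfloor-1$. Using $rn^{r+1}\le n^{2r}$, we have in both cases

$$1\le K\le r\lfloor n/2\rfloor,\qquad 8n^r(K+1)\le L. \tag{4.2}$$

Put $Q=\lfloor n/20000\rfloor$. It suffices to prove $T\ge KQ/2$.

*The objective.* Draw $j_k$ and $\theta^k$ as in Lemma 4.1. Independently, draw independent numbers $G_{k,i}$ uniform on $\{1,\dots,n\}$. With $\delta=4^{-n}$ and $\omega=2^{-4\Lambda}$, define

$$\ell_k(x)=\omega^ke^{\mathrm T}(x/\theta^k),\qquad \phi_k(x)=\omega^k\max_{i\ne j_k}2^{-G_{k,i}}x_i/\theta_i^k-\delta\ell_k(x),$$

and let $f=\max\{0,\phi_1,\dots,\phi_K\}$. Let $\bar\phi_k$ be defined like $\phi_k$, but with the maximum over all $i$. By Lemma 4.1(ii) and $2^{-n}/n\ge2\delta$, we have on $R^n_+$

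$$\phi_k\le\ell_k\le\tfrac12\delta\,\ell_{k-1},\qquad \bar\phi_k\ge\delta\ell_k. \tag{4.3}$$

Thus $f\le\ell_0=1$ on $X$. Lemma 4.1(iii) gives $\phi_k(x^*)\le0$ for all $k$. Hence $f$ satisfies A1 and A2.

*The stages.* Fix the random choices of the method, and again regard its output as a final query. Say that a query $E$ *exposes* stage $k$ if $j_k$ attains the maximum in $\bar\phi_k$ at some point of $E$. If it does not, then $\phi_k=\bar\phi_k$ on $E$, and (4.3) gives

$$f=\max\{0,\phi_1,\dots,\phi_{k-1},\bar\phi_k\}\quad\text{on } E. \tag{4.4}$$

The run starts in stage 1. A query that does not expose the current stage is answered by (4.4). A query that exposes it ends that stage and becomes the first query of the next one.

If the output $x$ is answered by (4.4) in some stage $k\le K$, then (4.2) and (4.3) give

$$f(x)\ge\delta\omega^K>\omega^{K+1}\ge2^{-L}.$$

A successful run must therefore end all $K$ stages.

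*The length of a stage.* Call a stage *short* if it is ended by one of its first $Q$ queries. Condition on all indices and weights of the stages before $k$. They determine $\theta^k$, whether stage $k$ is reached, and the run up to its first query.

Consider the continuation in which the next $Q$ queries are all answered by the right-hand side of (4.4). We stop it if the method halts or has no valid next query. This continuation does not depend on $j_k$, and Lemma 4.2 applies to it. It agrees with the true run until stage $k$ is exposed. The stage is thus short only if $j_k\in V$. By Lemma 4.1(i), this has probability at most

$$\frac2n\Big(\frac n{40}+480Q\Big)\le\frac1{10}.$$

If $T<KQ/2$, a successful run has more than $K/2$ short stages. By Markov's inequality, this has probability at most $1/5$. Averaging over the random choices of the method, we obtain an objective on which it succeeds with probability at most $1/5$, a contradiction. □

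**Remark 4.1.** In both constructions, the hidden pieces are strictly dominated on each query. The bounds are therefore unchanged if the method also receives all subgradients of $f$ at all points of $E$.

## 5. Relation to the centerpoint method

We now show that Theorem 3.1 is tight. The subproblem is that of the interior ellipsoid method in [18], with a fixed radius $0<\beta<1$:

$$\text{CP5.1}\qquad \text{minimize } f(x)\quad\text{subject to } e^{\mathrm T}x=1,\ \|D^{-1}(x-c)\|\le\beta,$$

where $D=\operatorname{diag}(c)$. We change only the choice of the center $c$, and we use only a minimizer and its value.

Let $\varepsilon=2^{-L-1}$ and $X_\varepsilon=(1-\varepsilon)X+\varepsilon e/n$. By A2 and convexity, there is $z\in X_\varepsilon$ with $f(z)\le\varepsilon$. For $0<\tau\le1$, define the *cell* of $v\in X_\varepsilon$ by

$$C(v)=\{x\in X:\ |x_i-v_i|\le\tau v_i\text{ for all } i\}.$$

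Cover $[\varepsilon/n,1]$ by consecutive intervals whose endpoints have ratio $1+\tau$. Choose one point of $X_\varepsilon$ from each product of such intervals that meets $X_\varepsilon$. This gives a set $N_\tau$ whose cells cover $X_\varepsilon$, with

$$\ln|N_\tau|\le n\ln\Big(1+\frac2\tau\ln\frac n\varepsilon\Big). \tag{5.1}$$

For a finite nonempty $S\subset X$, any $n$ subsets that each have more than $(1-1/n)|S|$ members share a member. Since $X$ has dimension $n-1$, Helly's theorem gives a point in the convex hulls of all such subsets. We call it a *centerpoint* of $S$.

**Algorithm 5.1.** Set $\tau=\beta/(2\sqrt n)$ and $S=N_\tau$. Repeat:

1. Let $c$ be a centerpoint of $S$, and let $p$ solve CP5.1.
2. If $f(p)\le2^{-L}$, return $p$.
3. Delete from $S$ every $v$ whose cell misses $H=\{x:(p-c)^{\mathrm T}D^{-2}(x-p)\ge0\}$.

**Theorem 5.1.** *For fixed $\beta$, Algorithm* 5.1 *solves* CP *in $O(n^2\log(nL))$ iterations.*

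**Proof.** Consider an iteration that does not stop, so that $f(z)<f(p)$. By convexity, no point of the segment from $p$ to $z$ other than $p$ is feasible for CP5.1. Hence $\|D^{-1}(p-c)\|=\beta$ and $z\in H$. A point whose cell contains $z$ is therefore never deleted. Also, by the Cauchy–Schwarz inequality,

$$\|D^{-1}(x-c)\|\ge\beta\quad\text{for all } x\in H. \tag{5.2}$$

Suppose that more than $(1-1/n)|S|$ points survive. Then $c=\sum\lambda_vv$ is a convex combination of survivors. Choose $v'\in C(v)\cap H$ for each of them, and put $c'=\sum\lambda_vv'\in H$. We have

$$|c_i'-c_i|\le\tau\sum\lambda_vv_i=\tau c_i .$$

Thus $\|D^{-1}(c'-c)\|\le\beta/2$, contrary to (5.2).

Each such iteration therefore multiplies $|S|$ by at most $1-1/n$. There are at most $1+n\ln|N_\tau|$ iterations, and (5.1) completes the proof. □

**Corollary 5.1.** *For $n\ge250$ and $L\ge n^8$, the optimal worst-case number of iterations of a deterministic interior method for* CP *is $\Theta(n^2\log L)$. For large $n$ and $L\ge n^2$, Algorithm* 5.1 *is optimal among randomized interior methods up to a factor $O(\log n)$.* □

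## 6. Ellipsoids that leave the feasible region

In this section an iteration returns just one minimizer, and its value, of

$$F(x)=f(x)-\varepsilon e^{\mathrm T}x$$

over an ellipsoid that need not lie in $R^n_+$. The function $F$ is the augmented form of $f-\varepsilon$, and $F(z)\le0$. Over an inscribed ellipsoid, this subproblem is covered by Theorems 3.1 and 4.1.

The gain comes from infeasible points $p$ with $F(p)\le0$. Each of them rules out some hyperplanes that might separate $\{F\le0\}$ from the orthant. We therefore keep two lists: $S$ for solutions and $S'$ for such hyperplanes. Cells are defined with $\tau=1/4$.

**Lemma 6.1.** *For finite nonempty sets $S,S'\subset X_\varepsilon$, there are positive vectors $c$ and $\pi$ with $\pi^{\mathrm T}c=1$ and*

$$c=\frac1{|S|}\sum_{v\in S}\frac v{\pi^{\mathrm T}v},\qquad \pi=\frac1{|S'|}\sum_{s\in S'}\frac s{c^{\mathrm T}s}. \tag{6.1}$$

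**Proof.** Given $\pi\in X_\varepsilon$, define $c$ by the first formula, and let $\pi'$ be the right-hand side of the second. The map $\pi\mapsto\pi'/e^{\mathrm T}\pi'$ takes $X_\varepsilon$ continuously into itself. At a fixed point, $\pi'$ is a multiple of $\pi$. Since $c^{\mathrm T}\pi=1=c^{\mathrm T}\pi'$, they are equal. □

Define the mutually dual norms

$$\|x\|_c^2=\sum_i\frac{\pi_i}{c_i}x_i^2,\qquad \|g\|_\pi^2=\sum_i\frac{c_i}{\pi_i}g_i^2 .$$

Then $\|c\|_c=\|\pi\|_\pi=1$.

**Lemma 6.2.** *If $g^{\mathrm T}c\ge\|g\|_\pi/2>0$, then $g^{\mathrm T}x>0$ throughout the cells of at least $|S|/25$ members of $S$. If $p^{\mathrm T}\pi\ge\|p\|_c/2>0$, the same holds for $p$ and $S'$.*

**Proof.** By symmetry, it suffices to prove the first statement. Scale $g$ so that $\|g\|_\pi=1$, and put $g_i'=g_i-|g_i|/4$. For $v$ uniform on $S$, let $Z=g'^{\mathrm T}v/\pi^{\mathrm T}v$. If $Z>0$, then $g^{\mathrm T}x>0$ on $C(v)$.

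Since $\sum_i|g_i|c_i\le\|g\|_\pi\|c\|_c=1$, (6.1) gives $\mathrm EZ=g'^{\mathrm T}c\ge1/4$. By the Cauchy–Schwarz inequality,

$$Z^2\le\sum_i\frac{g_i'^2}{\pi_i}\,\frac{v_i}{\pi^{\mathrm T}v},$$

so $\mathrm EZ^2\le\|g'\|_\pi^2\le25/16$. Hence $\Pr(Z>0)\ge(\mathrm EZ)^2/\mathrm EZ^2\ge1/25$. □

**Algorithm 6.1.** Set $S=S'=N_{1/4}$. Repeat until $S'$ is empty:

1. Choose $c$ and $\pi$ by Lemma 6.1, and let $p$ minimize $F$ over $E=\{x:\|x-c\|_c\le1/2\}$.
2. If $F(p)>0$, put $g_i=(\pi_i/c_i)(c_i-p_i)$, and delete from $S$ every point on whose cell $g^{\mathrm T}x>0$.
3. If $F(p)\le0$, store $p$, and delete from $S'$ every point on whose cell $p^{\mathrm T}x>0$.

**Theorem 6.1.** *Under* A1 *and* A2, *Algorithm* 6.1 *stops after $O(n\log(L+\log n))$ iterations. A solution of* CP *can then be computed from the stored points, with no further access to $f$.*

**Proof.** Suppose $F(p)>0$. By homogeneity, $F$ decreases from $p$ in the direction $-p$. Thus $p$ is on the boundary of $E$, and $\|g\|_\pi=1/2$. Every direction $u$ with $g^{\mathrm T}u>0$ points into $E$ at $p$, so it cannot be a direction of decrease. Taking $u=-p$ gives $g^{\mathrm T}p\ge0$, and therefore

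$$g^{\mathrm T}c=g^{\mathrm T}p+\tfrac14\ge\tfrac12\|g\|_\pi .$$

By Lemma 6.2, step 2 deletes at least $|S|/25$ points.

In the same case, for $\lambda>0$ and small $t>0$,

$$F(p+t(z-\lambda p))\le(1-t\lambda)F(p)+tF(z)<F(p).$$

Hence $g^{\mathrm T}(z-\lambda p)\le0$, and letting $\lambda\to0$ gives $g^{\mathrm T}z\le0$. A point whose cell contains $z$ is never deleted, so $S$ stays nonempty.

Suppose next that $F(p)\le0$. From $\|p-c\|_c^2\le1/4$ we get $p\ne0$ and

$$2p^{\mathrm T}\pi\ge\|p\|_c^2+\tfrac34\ge\|p\|_c .$$

By Lemma 6.2, step 3 deletes at least $|S'|/25$ points. The number of iterations is thus at most $2+50\ln|N_{1/4}|$, which has the stated order by (5.1).

When $S'$ is empty, every $s\in X_\varepsilon$ has $p^{\mathrm T}s>0$ for some stored $p$. By the minimax theorem, some convex combination $\bar p$ of the stored points has $\bar p^{\mathrm T}s>0$ for all $s\in X_\varepsilon$. It can be found by linear programming. Taking $s=e/n$ shows that we may rescale $\bar p$ so that $e^{\mathrm T}\bar p=1$. Taking $s$ to be the vertices of $X_\varepsilon$ then shows that

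$$\bar x=(1-\varepsilon)\bar p+\varepsilon e/n\in X .$$

Since $F(\bar p)\le0$, we have $f(\bar p)\le\varepsilon$, and so $f(\bar x)\le2\varepsilon=2^{-L}$. □

## 7. Conclusion

For general convex objectives on the simplex, the $O(nL)$ inscribed ellipsoids of the Ye–Tse algorithm can be reduced to $O(n^2\log(nL))$. For large $n$ and $L\ge n^8$, no deterministic choice of centers, shapes or projective transformations improves this by more than a constant factor. For large $n$ and $L\ge n^2$, no randomized choice improves it by more than a factor $O(\log n)$.

The obstacle is the requirement that the ellipsoids be inscribed. With the same augmented objective and ellipsoids that cross the boundary, $O(n\log L)$ minimizations suffice in these ranges.

These results count subproblems, not arithmetic operations. They give no lower bound for quadratic objectives, which are determined by their restriction to one full-dimensional ellipsoid. We have not determined the optimal count for $L<n^2$, or whether Theorem 6.1 is tight.

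## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

[2] A. Basu and T. Oertel, "Centerpoints: a link between optimization and convex geometry," *SIAM Journal on Optimization* 27 (2017) 866–889.

[3] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford and K. Tian, "Acceleration with a ball optimization oracle," arXiv:2003.08078 (2020).

[4] X. Chen, Y. Li and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," *Proceedings of the 56th Annual ACM Symposium on Theory of Computing* (2024).

[5] M. Develin and B. Sturmfels, "Tropical convexity," *Documenta Mathematica* 9 (2004) 1–27.

[6] I.I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Mathematics Doklady* 8 (1967) 674–675.

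[7] A. Douady and C.J. Earle, "Conformally natural extension of homeomorphisms of the circle," *Acta Mathematica* 157 (1986) 23–48.

[8] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica* 4 (1984) 373–395.

[9] R.D.C. Monteiro and I. Adler, "Interior path following primal-dual algorithms. Part II: Convex quadratic programming," *Mathematical Programming* 44 (1989) 43–66.

[10] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[11] Yu. Nesterov and M.J. Todd, "On the Riemannian geometry defined by self-concordant barriers and interior-point methods," *Foundations of Computational Mathematics* 2 (2002) 333–361.

[12] M.J.D. Powell, "On the number of iterations of Karmarkar's algorithm for linear programming," *Mathematical Programming* 62 (1993) 153–197.

[13] A. Rusciano, "A Riemannian corollary of Helly's theorem," arXiv:1804.10738 (2018).

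[14] M.J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research* 62 (1996) 233–252.

[15] Q. Tran-Dinh, A. Kyrillidis and V. Cevher, "An inexact proximal path-following algorithm for constrained convex minimization," *SIAM Journal on Optimization* 24 (2014) 1718–1745.

[16] S.S. Vempala, "A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model," arXiv:2609.30215 (2026).

[17] A. Vladu, "Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices," arXiv:2504.20619 (2025).

[18] Y. Ye and E. Tse, "An extension of Karmarkar's projective algorithm for convex quadratic programming," *Mathematical Programming* 44 (1989) 157–179.
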